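# Adversarial Bandit Optimization with Per-Action Bounded Perturbations to Linear Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandit optimization in dimension $d$ where each loss is a linear function plus an arbitrary perturbation. Cheng, Hatano and Takimoto bound the total perturbation by $C$ along every sequence of actions. Regret compares only with fixed actions, so we ask what happens when the budget is imposed only on those. The perturbations may then have constant size in every round. We show that the minimax regret is

$$\widetilde\Theta\Big(\min\big\{T,\;\; d\sqrt T+d^{3/2}C,\;\; (dT)^{2/3}+dC\big\}\Big).$$

The rate is unchanged if only the signed running sums of the perturbations are bounded. The upper bounds hold with high probability against adaptive adversaries. The lower bound holds on the cube, and an oblivious adversary attains it outside one range of budgets near $T^{2/3}$.

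## 1 Introduction

Bandit optimization is a game of $T$ rounds on a convex body $\mathcal K\subset\mathbb R^d$. In round $t$ an adversary fixes a loss $f_t:\mathcal K\to[-1,1]$. The learner plays a point $y_t\in\mathcal K$ and sees the number $f_t(y_t)$. The learner tries to minimize the regret

$$\mathrm{Reg}=\sum_{t=1}^T f_t(y_t)-\inf_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

For linear losses the optimal regret is $\widetilde\Theta(d\sqrt T)$ (Dani et al., 2007; Bubeck et al., 2012). Cheng, Hatano and Takimoto (2026a) add to each linear loss a perturbation $\sigma_t$, which need not be convex or smooth. They require

$$\sup_{x_1,\dots,x_T\in\mathcal K}\ \sum_{t=1}^T|\sigma_t(x_t)|\le C. \tag{1}$$

Under this global budget the optimal regret is $\widetilde\Theta(d\sqrt T+\sqrt d\,C)$ (Liu et al., 2024).

Condition (1) constrains every sequence of actions, although the benchmark is a single action. We ask whether it is enough that **each fixed action** is described well by the linear model:

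$$\sup_{x\in\mathcal K}\ \sum_{t=1}^T|\sigma_t(x)|\le C. \tag{2}$$

We also allow errors of opposite sign to cancel:

$$\sup_{x\in\mathcal K}\ \max_{t\le T}\Big|\sum_{\tau\le t}\sigma_\tau(x)\Big|\le C. \tag{3}$$

Clearly (1) implies (2), and (2) implies (3). A unit disturbance that travels through $\mathcal K$ and affects each point for $C$ rounds satisfies (2). A bounded seasonal effect that averages to zero over a period of length $C$ satisfies (3). In both examples the left side of (1) can be of order $T$, so bounds based on (1) say nothing.

Our contributions are as follows.

1. Under (3), we give an algorithm with high-probability regret $\widetilde O(d\sqrt T+d^{3/2}C)$. The dependence on the budget remains additive.

2. A second variant has regret $\widetilde O((dT)^{2/3}+dC)$, which is better for large budgets.

3. We prove matching lower bounds already under (2). For $T\ge d^2$ the minimax regret is therefore as follows, up to logarithmic factors.

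| Budget | Minimax regret |
|---|---|
| $C\le\sqrt{T/d}$ | $d\sqrt T$ |
| $\sqrt{T/d}\le C\le d^{-5/6}T^{2/3}$ | $d^{3/2}C$ |
| $d^{-5/6}T^{2/3}\le C\le d^{-1/3}T^{2/3}$ | $(dT)^{2/3}$ |
| $C\ge d^{-1/3}T^{2/3}$ | $\min\{dC,T\}$ |

Thus passing from (1) to (2) can raise the cost of a unit of budget by a factor of $d$. Passing from (2) to (3) costs at most logarithmic factors.

### 1.1 Relation to the work of Cheng, Hatano and Takimoto

Cheng et al. (2026a) state the bound $\widetilde O(d\sqrt T+d\sqrt{TC}+dC)$ under (1). They prove a lower bound of $2C$ and conjecture $\Omega(dC)$. By the result of Liu et al., the coefficient under (1) is only $\sqrt d$. Under (2) the conjectured bound holds up to a logarithm, and for moderate budgets it is exceeded.

We keep their convention that the learner pays the perturbed loss. Under (1) this changes the regret by at most $2C$. Under (3) it is essential, because regret measured in the linear parts alone is $\Omega(\sqrt{CT})$ even for $d=1$ (Proposition 13).

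## 2 Related Work

Abernethy et al. (2008, 2012) introduced SCRiBLe, which runs follow-the-regularized-leader (FTRL) with a self-concordant barrier. We use the entropic barrier of Bubeck and Eldan (2015). Lee et al. (2020) and Zimmert and Lattimore (2022) proved high-probability bounds for linear losses.

The closest upper bounds are those of Liu et al. (2024), who call (1) weak corruption. They also study strong corruption, where the absolute errors are summed along the actions played. Di and Gu (2026) obtained the optimal rate $\widetilde O(d\sqrt T+dC)$ for that model. Cheng et al. (2026b) extend (1) to smooth convex losses. None of these budgets is controlled by (2) or (3).

The closest lower bounds hide a linear function under a perturbation about $\sqrt d$ times smaller (Lattimore et al., 2020; see also Singer and Vondrák, 2015). We repeat this hiding about $d/\ln T$ times on disjoint regions. The regions are defined by random vectors that are revealed one at a time, a device familiar from Nemirovski (1994).

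### 2.1 Comparison to SCRiBLe-Based Methods

1. **Lazy updates.** SCRiBLe changes its sampling distribution in every round. Our estimators use distributions that stay fixed for an epoch, so each epoch sees a net perturbation of at most $2C$.

2. **A gain that pays for each update.** There may be very many epochs. We update when a large linear loss has accumulated, and in that case a local experts algorithm earns more than the update costs. Related negative regret terms appear in Kapralov and Panigrahy (2011) and Bubeck et al. (2019).

3. **Control of the bias.** Our first variant cancels the bias with a bonus based on a log-determinant design. This idea comes from Foster et al. (2020), Zimmert and Lattimore (2022) and Liu et al. (2024). Our second variant keeps one design throughout and corrects its estimates by a rule in the style of Blackwell (1956).

## 3 Preliminaries

### 3.1 Notation

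Let $D=d+1$, let $\bar x=(1,x)\in\mathbb R^D$, and let $\mathcal A$ be the space of affine functions. For a probability measure $\mu$ on $\mathcal K$, write $\langle\mu,f\rangle=\int f\,d\mu$. The inner product and norm of $L_2(\mu)$ are $(\cdot,\cdot)_\mu$ and $\|\cdot\|_\mu$.

When $M_\mu=\int\bar y\bar y^\top d\mu(y)$ is invertible, put

$$\kappa_\mu(u,y)=\bar u^\top M_\mu^{-1}\bar y,\qquad \mathrm{lev}_\mu(u)=\kappa_\mu(u,u),\qquad \Pi_\mu f=\int\kappa_\mu(\cdot,y)f(y)\,d\mu(y).$$

Then $\Pi_\mu$ is the orthogonal projection of $L_2(\mu)$ onto $\mathcal A$. For $A\in\mathcal A$,

$$\int\kappa_\mu(u,y)^2d\mu(y)=\mathrm{lev}_\mu(u),\qquad \kappa_\mu(u,y)^2\le \mathrm{lev}_\mu(u)\,\mathrm{lev}_\mu(y),\qquad A(u)^2\le\|A\|_\mu^2\,\mathrm{lev}_\mu(u). \tag{4}$$

For a barrier $\mathcal R$, the local size of $A\in\mathcal A$ at $x$ is

$$|A|_x=\big(\nabla A^\top\nabla^2\mathcal R(x)^{-1}\nabla A\big)^{1/2}.$$

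Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides logarithmic factors.

### 3.2 Problem Setting

The set $\mathcal K$ is compact and convex with nonempty interior. The losses $f_t:\mathcal K\to[-1,1]$ are Borel functions.

**Definition 1.** A loss sequence has *per-action budget* $C$ if $f_t=\ell_t+\sigma_t$ with $\ell_t\in\mathcal A$ and (2) holds. It has *net budget* $C$ if such a decomposition satisfies (3).

We allow an intercept in $\ell_t$. Section 6 explains what the lower bound gives without one.

An *adaptive* adversary chooses $f_t$ knowing $y_1,\dots,y_{t-1}$, but before $y_t$ is drawn. It must respect the budget almost surely. An *oblivious* adversary chooses all losses in advance. The learner knows $\mathcal K$, $T\ge2$ and $C$. We write $\mathbb E_t$ for expectation given the past and $f_t$.

## 4 Main Results

### 4.1 A lazy barrier algorithm

Let $\mathcal R$ be the entropic barrier of $\mathcal K$. Section 5 provides the following objects for every interior point $x$:

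- a log-concave distribution $q_x$ with mean $x$ (Lemma 4);
- a finite family $\mathcal Q_x$ of reweightings of $q_x$ (Lemma 6);
- a distribution $\pi^x$ with mean $x$, and an affine function $b_x\ge\mathrm{lev}_{\pi^x}$ (Lemma 7).

We also fix a distribution $\pi_0$ with $\mathrm{lev}_{\pi_0}\le D$ on $\mathcal K$, which exists by Kiefer and Wolfowitz (1960).

For a confidence parameter $\gamma\in(0,1)$, let $\Lambda=\ln(3T/\gamma)$ and $\zeta=D\Lambda/\sqrt T$. We assume $\zeta\le1/2$ and $C\le T$, since otherwise our bounds follow from $\mathrm{Reg}\le2T$. With $c_1$ the universal constant of Lemma 9, the parameters are

| | $\alpha$ | $\rho$ | $B$ |
|---|---|---|---|
| Variant I | $\zeta$ | $1/3$ | $200c_1(U+\sqrt D\,C)$ |
| Variant II | $1$ | $\zeta^{2/3}/3$ | $200c_1(U+C)$ |

$$U=\sqrt{T/\rho},\qquad H=400B,\qquad \eta=\frac1{384H},\qquad n_0=\Big\lceil\frac T{D\Lambda}\Big\rceil\le\frac{2T}{D\Lambda}.$$

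**Algorithm 1.** For epochs $k=1,2,\dots$ do the following.

1. Let $x_k=\arg\min_x\{\eta\sum_{j<k}\tilde L_j(x)+\mathcal R(x)\}$. Write $q_k,\mathcal Q_k,b_k$ for the objects at $x_k$, and let $\pi_k=(1-\alpha)\pi^{x_k}+\alpha\pi_0$.

2. In each round $t$ of the epoch:

   (a) Let $\mu_t$ be the mixture of the $\mu\in\mathcal Q_k$ with weights proportional to $\exp(-\sqrt{d/n_0}\,\hat F_{k,t-1}(\mu))$. At the start of the epoch $\hat F=0$.

   (b) Draw $y_t$ from $\pi_k$ with probability $\rho$ (a *design round*), from $q_k$ with probability $2/3-\rho$ (a *base round*), and from $\mu_t$ with probability $1/3$.

   (c) Observe $f_t(y_t)$ and set
   $$g_t=\frac{\mathbf 1\{\text{design}\}}{\rho}f_t(y_t)\,\kappa_{\pi_k}(\cdot,y_t),\qquad \hat f_t(\mu)=\frac{\mathbf 1\{\text{base}\}}{2/3-\rho}f_t(y_t)\frac{d\mu}{dq_k}(y_t).$$
   Let $G_{k,t}$ and $\hat F_{k,t}(\mu)$ be their sums over the $n_{k,t}$ rounds of the epoch so far.

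   (d) Form $\tilde L_{k,t}\in\mathcal A$ by the rule below.

   (e) If $|\tilde L_{k,t}|_{x_k}\ge H$, or $n_{k,t}=n_0$, or $t=T$, end the epoch with $\tilde L_k=\tilde L_{k,t}$.

Throughout, dropping the index $t$ means taking the value in the last round of the epoch.

*Variant I* subtracts a bonus:

$$\tilde L_{k,t}=G_{k,t}-2\Big(\frac C{\sqrt D}+\frac{n_{k,t}U}T\Big)b_k. \tag{5}$$

*Variant II* adds a correction: $\tilde L_{k,t}=G_{k,t}+e_{k,t}$. Let $E_{k-1}=\sum_{j<k}e_j$ and $r=3c_1U+2C$. Then $e_{k,t}$ minimizes $(E_{k-1},e)_{\pi_0}$ over all $e\in\mathcal A$ with

$$\|e\|_{\pi_0}\le2C,\qquad \max_{\mu\in\mathcal Q_k}\big|\langle\mu,G_{k,t}+e\rangle-\hat F_{k,t}(\mu)\big|\le r. \tag{6}$$

If there is no such $e$, we take $e_{k,t}=0$.

**Theorem 1.** Against any adaptive adversary with net budget $C$, Variant I satisfies, with probability at least $1-\gamma$,

$$\mathrm{Reg}=O\big(\Lambda d\sqrt T+\Lambda d^{3/2}C\big).$$

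**Theorem 2.** Against any adaptive adversary with net budget $C$, Variant II satisfies, with probability at least $1-\gamma$,

$$\mathrm{Reg}=O\big((\Lambda dT)^{2/3}+\Lambda dC\big).$$

Together with Section 6, these give the minimax rate.

**Corollary 3.** Under either budget of Definition 1, the minimax expected regret against adaptive adversaries, maximized over convex bodies in $\mathbb R^d$, equals

$$\min\big\{T,\ d\sqrt T+d^{3/2}C,\ (dT)^{2/3}+dC\big\}$$

up to universal constants and powers of $\ln T$.

### 4.2 Analysis

Let $I_1,\dots,I_J$ be the epochs and let $p_t$ be the conditional law of $y_t$. Let $L_{k,t}$ and $\Delta_{k,t}$ be the sums of $\ell_\tau$ and $\sigma_\tau$ over the rounds $\tau\le t$ of epoch $k$. By (3),

$$\|\Delta_{k,t}\|_\infty\le2C,\qquad\|\ell_t\|_\infty\le1+2C.$$

For a comparator $u$, we split $\sum_t\langle p_t,f_t\rangle-\sum_t\ell_t(u)$ as

$$\underbrace{\sum_k\big(\tilde L_k(x_k)-\tilde L_k(u)\big)}_{\text{Reg-Term}}+\underbrace{\sum_k\Big(\sum_{t\in I_k}\langle p_t,f_t\rangle-\tilde L_k(x_k)\Big)}_{\text{Gain-Term}}+\underbrace{\sum_k(\tilde L_k-L_k)(u)}_{\text{Error-Term}}. \tag{7}$$

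The adversary can spend a fresh budget whenever the learner moves, so every epoch contributes an error of order $B$. We do not bound the number of epochs. Instead we show that the Gain-Term contains $-|\tilde L_k|_{x_k}/48$ for each epoch. Half of this cancels the stability part of the Reg-Term. The other half cancels the error of every epoch that reaches the threshold $H$.

The gain comes from the family $\mathcal Q_k$. Its members have density at most $2$ with respect to $q_k$, so base rounds estimate their true losses without bias and without using linearity. Log-concavity guarantees that one member beats $x_k$ by a constant fraction of $|L_k|_{x_k}$.

## 5 Proof

### 5.1 The entropic barrier

The entropic barrier $\mathcal R$ is the Fenchel conjugate of $\theta\mapsto\ln\int_{\mathcal K}e^{\theta^\top y}dy$.

**Lemma 4** (Bubeck and Eldan, 2015; Chewi, 2023). The function $\mathcal R$ is a $d$-self-concordant barrier on $\mathcal K$. For each interior $x$ there is a log-concave distribution $q_x$ on $\mathcal K$ with mean $x$ and covariance $\nabla^2\mathcal R(x)^{-1}$.

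It follows that

$$\|A\|_{q_x}^2=A(x)^2+|A|_x^2\qquad(A\in\mathcal A). \tag{8}$$

We use two standard properties of $d$-self-concordant barriers (Nesterov and Nemirovskii, 1994). First, the unit Dikin ellipsoid lies in $\mathcal K$, so $|A|_x\le A(x)$ whenever $A\ge0$ on $\mathcal K$. Second, $\mathcal R(u)-\mathcal R(x_1)\le d\ln T$ on the shrunk set $\mathcal K'=x_1+(1-1/T)(\mathcal K-x_1)$.

**Lemma 5** (Abernethy et al., 2012). If $\eta|\tilde L_k|_{x_k}\le1/4$ for all $k$, then the FTRL iterates satisfy, for every interior $u$,

$$\sum_k\big(\tilde L_k(x_k)-\tilde L_k(u)\big)\le2\eta\sum_k|\tilde L_k|_{x_k}^2+\frac{\mathcal R(u)-\mathcal R(x_1)}\eta .$$

### 5.2 Useful lemmas

**Lemma 6.** For each interior $x$ there is a family $\mathcal Q_x$ of at most $18^d$ distributions, including $q_x$, whose densities with respect to $q_x$ are at most $2$. For all $A\in\mathcal A$ it satisfies

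$$\min_{\mu\in\mathcal Q_x}\langle\mu,A\rangle\le A(x)-\frac{|A|_x}{16},\qquad \frac{\|A\|_{q_x}}{33}\le\max_{\mu\in\mathcal Q_x}|\langle\mu,A\rangle|\le2\|A\|_{q_x}.$$

*Proof.* Expectations here are under $q_x$. The vector $\phi(y)=\nabla^2\mathcal R(x)^{1/2}(y-x)$ is isotropic and log-concave. For a unit vector $\omega$, the density of $\omega^\top\phi$ is at most $1$ (Lovász and Vempala, 2007, Lemma 5.5). Hence $\mathbb E|\omega^\top\phi|\ge\int_0^{1/2}(1-2s)\,ds=1/4$.

Take a $1/8$-net of the unit sphere with at most $17^d$ points. For each net point $\omega$, let $h_\omega=\mathbf 1\{\omega^\top\phi<0\}$ and let $\mu_\omega$ have density $1+h_\omega-\mathbb Eh_\omega$ with respect to $q_x$. The family consists of these measures and $q_x$.

Write $A=A(x)+|A|_x\,a^\top\phi$ with $\|a\|=1$, and choose a net point with $\|a-\omega\|\le1/8$. A centered variable $Z$ has $\mathbb EZ_+=\frac12\mathbb E|Z|$. Therefore

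$$\langle\mu_\omega,a^\top\phi\rangle=\mathbb E[h_\omega\,a^\top\phi]\le-\tfrac12\mathbb E|\omega^\top\phi|+\tfrac12\mathbb E|(a-\omega)^\top\phi|\le-\tfrac18+\tfrac1{16}.$$

This proves the first claim. If $M=\max_\mu|\langle\mu,A\rangle|$, then $|A(x)|\le M$, and the first claim gives $|A|_x\le32M$. Now (8) gives $\|A\|_{q_x}\le33M$. The last inequality follows from the density bound. ∎

**Lemma 7.** For each interior $x$ there are a distribution $\pi^x$ with mean $x$ and a function $b_x\in\mathcal A$ such that $\mathrm{lev}_{\pi^x}\le b_x$ on $\mathcal K$, $b_x(x)=D$ and $\|b_x\|_{q_x}\le2D$.

*Proof.* The distributions on $\mathcal K$ with mean $x$ form a weakly compact convex set that contains $q_x$. Let $\pi^x$ maximize $\det M_\pi$ on this set. The maximum is positive. First-order optimality gives, for every $\pi$ with mean $x$,

$$\langle\pi,\mathrm{lev}_{\pi^x}\rangle=\mathrm{tr}(M_{\pi^x}^{-1}M_\pi)\le D,$$

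with equality at $\pi=\pi^x$.

Let $\psi(z)$ be the supremum of $\langle\pi,\mathrm{lev}_{\pi^x}\rangle$ over distributions $\pi$ with mean $z$. This function is finite and concave, it dominates $\mathrm{lev}_{\pi^x}$, and $\psi(x)=D$. Since $x$ is interior, there is an affine $b_x\ge\psi$ with $b_x(x)=D$. It is nonnegative on $\mathcal K$, so $|b_x|_x\le D$. The norm bound follows from (8). ∎

In Variant I we have $M_{\pi_k}\succeq\frac12M_{\pi^{x_k}}$, so $\mathrm{lev}_{\pi_k}\le2b_k$. In Variant II we have $\mathrm{lev}_{\pi_k}\le D$. In both variants,

$$\mathrm{lev}_{\pi_k}\le D/\alpha,\qquad\langle q_k,\mathrm{lev}_{\pi_k}\rangle\le2D,\qquad\alpha\rho\ge\zeta/3. \tag{9}$$

**Lemma 8** (Pinelis, 1994; Beygelzimer et al., 2011). Let $(X_t)$ be a finite martingale difference sequence with $\|X_t\|\le a$, and let $s>0$.

(a) Suppose the $X_t$ lie in a Hilbert space and $\sum_t\mathbb E_t\|X_t\|^2\le V$ almost surely. With probability at least $1-2e^{-s}$, all partial sums have norm at most $\sqrt{2Vs}+as$.

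(b) Suppose the $X_t$ are real and $0<\lambda\le1/a$. With probability at least $1-e^{-s}$, we have $\sum_tX_t\le\lambda\sum_t\mathbb E_tX_t^2+s/\lambda$.

Let $\mathcal N$ be a maximal $1/T$-separated subset of $\mathcal K'$ in the norm whose unit ball is $\mathcal K-\mathcal K$. A volume comparison gives $|\mathcal N|\le(3T)^d$. Every point of $\mathcal K$ is within distance $2/T$ of $\mathcal N$. The affine function $\sum_t\ell_t$ is bounded by $T+C\le2T$ in absolute value on $\mathcal K$. Hence

$$\min_{u\in\mathcal N}\sum_t\ell_t(u)\le\inf_{x\in\mathcal K}\sum_tf_t(x)+C+8. \tag{10}$$

For $t\in I_k$, put $X_t=g_t-\Pi_{\pi_k}f_t$. Let $W_{k,t}$ be the sum of these terms within the epoch, so that

$$G_{k,t}=L_{k,t}+\Pi_{\pi_k}\Delta_{k,t}+W_{k,t}. \tag{11}$$

**Lemma 9.** There is a universal $c_1\ge1$ such that the following hold with probability at least $1-\gamma$, for all $k$ and all $t\in I_k$.

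- **(G1)** $\|W_{k,t}\|_{q_k}\le c_1U$.
- **(G2)** $|\hat F_{k,t}(\mu)-\langle\mu,L_{k,t}+\Delta_{k,t}\rangle|\le c_1U$ for all $\mu\in\mathcal Q_k$. Also $\big|\sum_{\tau\in I_k}(\hat f_\tau(\mu_\tau)-\langle\mu_\tau,f_\tau\rangle)\big|\le c_1U$.
- **(G3)** $\sum_{\tau\le T}(f_\tau(y_\tau)-\langle p_\tau,f_\tau\rangle)\le c_1\Lambda U$.
- **(G4)** $\sum_{\tau\le T}X_\tau(u)\le\frac UT\sum_j|I_j|\,\mathrm{lev}_{\pi_j}(u)+c_1D\Lambda U$ for all $u\in\mathcal N$.

*Proof.* We allow each statement failure probability $\gamma/4$. We have $\mathbb E_tX_t=0$ and $\mathbb E_t\hat f_t(\mu)=\langle\mu,f_t\rangle$.

For (G1) and (G2), condition on the history at the start of epoch $k$, and set the increments to zero after the epoch ends. This gives a martingale of length $n_0$. We then take a union bound over $k\le T$. The argument works for any rule that ends epochs within $n_0$ rounds, so the use of $c_1$ in the algorithm is not circular.

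(G1). By (4) and (9),

$$\|g_t\|_{q_k}\le\frac{\sqrt2D}{\rho\sqrt\alpha},\qquad\mathbb E_t\|g_t\|_{q_k}^2\le\frac{2D}\rho .$$

Lemma 8(a) with $s=O(\Lambda)$ gives a bound of order $\sqrt{Dn_0\Lambda/\rho}+D\Lambda/(\rho\sqrt\alpha)$. The first term is at most $\sqrt2U$. The second equals $U\zeta/\sqrt{\alpha\rho}$, which is at most $\sqrt{3\zeta}\,U$.

(G2). The increments are bounded by $7$. Lemma 8(a) with $s=O(D\Lambda)$ allows a union bound over $\mathcal Q_k$ and the sequence $(\mu_\tau)$. It gives a bound of order $\sqrt{n_0D\Lambda}+D\Lambda=O(\sqrt T)$.

(G3). Use Lemma 8(a) with $a=2$, $V=T$ and $s=O(\Lambda)$.

(G4). By (4) and (9), $|X_t(u)|\le2D/(\alpha\rho)\le6U$ and $\mathbb E_tX_t(u)^2\le\mathrm{lev}_{\pi_k}(u)/\rho$. Use Lemma 8(b) with $\lambda=1/(6U)$ and $s=\ln(4|\mathcal N|/\gamma)=O(D\Lambda)$, and note that $1/(\rho U)=U/T$. ∎

The next lemma reduces both theorems to two properties of the estimates.

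**Lemma 10.** Suppose (G2) and (G3) hold, together with

- **(E1)** $\|\tilde L_{k,t}-L_{k,t}\|_{q_k}\le B$ for all $k$ and all $t\in I_k$;
- **(E2)** $\sum_k(\tilde L_k-L_k)(u)\le B(J+D\Lambda)$ for all $u\in\mathcal N$.

Then $\mathrm{Reg}=O(D\Lambda B+\alpha\rho T)$.

*Proof.* Fix $u\in\mathcal N$. We bound the terms of (7).

*Gain-Term.* The values $\hat f_t(\mu)$ lie in $[-6,6]$. With rate $\eta'=\sqrt{d/n_0}$, the regret of exponential weights on these values is at most

$$\frac{\ln|\mathcal Q_k|}{\eta'}+18\eta'n_0\le21\sqrt{dn_0}\le21U$$

(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By (G2) and Lemma 6,

$$\sum_{t\in I_k}\langle\mu_t,f_t\rangle\le\min_{\mu\in\mathcal Q_k}\langle\mu,L_k\rangle+2C+(2c_1+21)U\le L_k(x_k)-\frac{|L_k|_{x_k}}{16}+B.$$

We can write $p_t=\frac13\mu_t+\frac23p_k^\circ+\alpha\rho(\pi_0-\pi^{x_k})$, where $p^\circ_k$ is a mixture of $q_k$ and $\pi^{x_k}$. This mixture has mean $x_k$ and is fixed during the epoch. Its total loss in the epoch is therefore at most $L_k(x_k)+2C$. Using $2C\le B$, and then (E1) with (8), we get

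$$\begin{aligned}\sum_{t\in I_k}\langle p_t,f_t\rangle&\le L_k(x_k)-\frac{|L_k|_{x_k}}{48}+B+2\alpha\rho|I_k|\\&\le\tilde L_k(x_k)-\frac{|\tilde L_k|_{x_k}}{48}+3B+2\alpha\rho|I_k|.\end{aligned}$$

*Reg-Term.* Let $t$ be the last round of epoch $k$. The threshold was not reached earlier, so (E1) gives $|L_{k,t-1}|_{x_k}\le H+B$, where an empty sum is zero. Also $|\ell_t|_{x_k}\le1+2C\le B$. Hence $|\tilde L_k|_{x_k}\le H+3B\le2H$, and $2\eta|\tilde L_k|_{x_k}\le1/96$. Lemma 5 gives

$$\text{Reg-Term}\le\frac1{96}\sum_k|\tilde L_k|_{x_k}+\frac{d\ln T}\eta .$$

*The sum.* Adding these bounds to (E2) yields

$$\sum_t\langle p_t,f_t\rangle-\sum_t\ell_t(u)\le\sum_k\Big(4B-\frac{|\tilde L_k|_{x_k}}{96}\Big)+BD\Lambda+\frac{d\ln T}\eta+2\alpha\rho T.$$

An epoch that reaches the threshold contributes at most $4B-400B/96<0$ to the sum on the right. Every other epoch has length $n_0$ or is the last one. There are at most $D\Lambda+1$ of those, and each contributes at most $4B$. Since $1/\eta=O(B)$, the lemma follows from (G3) and (10). ∎

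### 5.3 Proof of Theorem 1

Work on the event of Lemma 9. By (4),

$$|\Pi_{\pi_k}\Delta_{k,t}(u)|\le2C\sqrt{\mathrm{lev}_{\pi_k}(u)}\le C\sqrt D+\frac C{\sqrt D}\,\mathrm{lev}_{\pi_k}(u). \tag{12}$$

The first inequality and (9) give $\|\Pi_{\pi_k}\Delta_{k,t}\|_{q_k}\le3C\sqrt D$. By Lemma 7, the bonus in (5) has $L_2(q_k)$ norm at most $4C\sqrt D+8U$. So (11) and (G1) give

$$\|\tilde L_{k,t}-L_{k,t}\|_{q_k}\le(c_1+8)U+7C\sqrt D\le B,$$

which is (E1).

Since $\mathrm{lev}_{\pi_k}\le2b_k$, the bonus cancels the leverage terms in both (12) and (G4). Therefore

$$\sum_k(\tilde L_k-L_k)(u)\le JC\sqrt D+c_1D\Lambda U\le B(J+D\Lambda),$$

which is (E2). Now apply Lemma 10 with $U=\sqrt{3T}$ and $\alpha\rho T=D\Lambda\sqrt T/3$. ∎

### 5.4 Proof of Theorem 2

Work on the event of Lemma 9, and write $\Pi=\Pi_{\pi_0}$.

We first check that $e^*=-\Pi\Delta_{k,t}$ satisfies (6). Its $L_2(\pi_0)$ norm is at most $2C$, and $G_{k,t}+e^*=L_{k,t}+W_{k,t}$ by (11). For $\mu\in\mathcal Q_k$, Lemma 6 with (G1), and (G2), give

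$$|\langle\mu,W_{k,t}\rangle|\le2c_1U,\qquad|\hat F_{k,t}(\mu)-\langle\mu,L_{k,t}\rangle|\le c_1U+2C.$$

These add up to $r$, so $e^*$ is feasible.

The chosen correction therefore satisfies (6) as well, and $|\langle\mu,\tilde L_{k,t}-L_{k,t}\rangle|\le2r$ for all $\mu\in\mathcal Q_k$. Lemma 6 gives $\|\tilde L_{k,t}-L_{k,t}\|_{q_k}\le66r\le B$, which is (E1).

Next we show that the corrections add up slowly. In this step all norms and inner products are those of $L_2(\pi_0)$. Let $Z_k=\Pi(\Delta_1+\dots+\Delta_k)$, so that $\|Z_k\|\le C$ by (3). Since $Z_{k-1}-Z_k$ is feasible at the end of epoch $k$, the choice of $e_k$ gives

$$(E_{k-1},e_k)\le(E_{k-1},Z_{k-1}-Z_k)=(E_{k-1},Z_{k-1})-(E_k,Z_k)+(e_k,Z_k).$$

Summing over $k$ and using $\|e_k\|\le2C$, we obtain

$$\|E_J\|^2=\sum_k\big(2(E_{k-1},e_k)+\|e_k\|^2\big)\le2C\|E_J\|+8C^2J.$$

Hence $\|E_J\|\le4C\sqrt J$. By (11), (G4), (4) and $\mathrm{lev}_{\pi_0}\le D$,

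$$\begin{aligned}\sum_k(\tilde L_k-L_k)(u)&=\sum_tX_t(u)+Z_J(u)+E_J(u)\\&\le(1+c_1)D\Lambda U+C\sqrt D+4C\sqrt{DJ}.\end{aligned}$$

Since $2\sqrt{DJ}\le D+J$, this proves (E2). Now apply Lemma 10 with $D\Lambda U=\sqrt3\,(D\Lambda T)^{2/3}$ and $\alpha\rho T=(D\Lambda T)^{2/3}/3$. ∎

## 6 Lower bound

In this section $\mathcal K=[-1,1]^d$. Through the end of the proof of Theorem 12 we assume $10^6\ln T\le d\le\sqrt T$. The idea is to use large linear losses to drive the learner through disjoint regions, each of which has an unspent budget.

Set

$$m=\lceil32\ln T\rceil,\qquad d'=\lceil d/2\rceil,\qquad n=\lfloor(d-d')/m\rfloor-1\ge\frac d{100\ln T}.$$

Split an action into blocks $z^1,\dots,z^{n+1}\in[-1,1]^m$ and $w\in[-1,1]^{d'}$, and ignore any remaining coordinates. Split time into $n$ phases of $\lfloor T/n\rfloor$ rounds. These cover $T'\ge T/2$ rounds, and all later losses are zero.

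**Definition 2.** Draw independent uniform *keys* $s_1,\dots,s_{n+1}\in\{\pm1\}^m$, and let $a_j(x)=s_j^\top z^j/m$. An action $x$ *opens lock $j$* if $a_j(x)>1/2$. For $j\le n$, let $\mathcal D_j$ be the set of actions that open lock $j$ and no later lock.

The sets $\mathcal D_1,\dots,\mathcal D_n$ are disjoint. An action with $z^j=s_j$ for all $j\le n+1$ lies in none of them.

**Lemma 11.** Suppose that, for every $j$, the feedback in phase $j$ is generated without using $s_{j+1},\dots,s_{n+1}$. Then, with probability at least $1-T^{-2}$, no action opens a lock whose index exceeds the current phase.

*Proof.* An action played in phase $j$ is independent of $s_i$ for $i>j$. By Hoeffding's inequality it opens lock $i$ with probability at most $e^{-m/8}\le T^{-4}$. Take a union bound over rounds and locks. ∎

**Theorem 12.** For every learner, each of the following expected regrets can be forced by an adversary with per-action budget $C$:

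(a) $\Omega\big(\min\{T,\ dC/\ln T\}\big)$;

(b) $\Omega\big(\min\{(d/\ln T)^{3/2}C,\ (dT^2)^{1/3}\}\big)$;

(c) $\Omega\big(\min\{(d/\ln T)^{3/2}C,\ (d^2T^2/\ln T)^{1/3}\}\big)$;

(d) $\Omega\big(d\sqrt{T/\ln T}\big)$.

The adversary is oblivious in (a), (b) and (d). In (c) the affine parts are oblivious, and only the perturbations depend on the past.

Part (d) is the classical bound of Dani et al. (2007), up to a logarithm. We include it because it follows from the same argument.

*Proof.* The adversaries below are randomized. In the oblivious cases, averaging gives a fixed loss sequence.

**Part (a).** Let $\epsilon=\min\{1/8,nC/T\}$. In phase $j$ use

$$f_t=-\tfrac14a_j+\epsilon\mathbf 1_{\mathcal D_j}.$$

Each action is perturbed in at most one phase, so (2) holds. An action $u$ that matches every key minimizes every $f_t$.

Consider an auxiliary game in which $\mathbf 1_{\mathcal D_j}$ is replaced by $\mathbf 1\{a_j>1/2\}$. Lemma 11 applies to it, and on the event of that lemma the two games coincide. On this event, an action in phase $j$ either lies in $\mathcal D_j$ or has $a_j\le1/2$. In both cases its loss exceeds that of $u$ by at least $\epsilon$. Thus $\mathbb E\,\mathrm{Reg}\ge\epsilon T/4$.

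**Parts (b) and (c): the losses.** Let

$$\varsigma^2=\frac1{100\ln T},\qquad\beta_0=\sqrt{\frac{6\ln T}{d'}}\le\frac1{100}.$$

Take $\beta=\beta_0$ in (b) and $\beta=1/100$ in (c). Put

$$\epsilon_0=\Big(\frac{d'^2\varsigma^2\beta^2}{20T}\Big)^{1/3},\qquad\epsilon=\min\Big\{\epsilon_0,\frac{nC}{2\beta_0T}\Big\},\qquad N=\lceil4\epsilon_0T\rceil.$$

Our assumption on $d$ gives $1/T\le\epsilon_0\le1/8$, so $N\le5\epsilon_0T$.

Before the game, draw independent $v\sim N(0,I_{d'})$ and $\xi_1,\dots,\xi_T\sim N(0,\varsigma^2)$. Let $V(x)=v^\top w/d'$. In phase $j$ use

$$f_t(x)=\xi_t-\tfrac14a_j(x)-\epsilon V(x)+\epsilon\mathbf 1_{\mathcal D_j}(x)\,\mathrm{clip}\Big(\frac{(v-c_t)^\top w}{d'}\Big), \tag{13}$$

where clip is the projection onto $[-2\beta_0,2\beta_0]$. In (b) we take $c_t=0$. In (c) we take $c_t=\bar v_t$, a function of the past defined below.

The last term of (13) is the perturbation. Its absolute values at any fixed action add up to at most $2\beta_0\epsilon T/n\le C$.

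Let $\mathcal B$ be the event that $\max_t|\xi_t|\le1/4$ and $\|v\|_1/d'\in[1/2,1]$. The Gaussian tail bound and Chebyshev's inequality give $\Pr(\mathcal B^c)\le2T^{-2}+10/d'$. On $\mathcal B$ we have $|f_t|\le1$. Off $\mathcal B$ the adversary uses zero losses instead.

Let $u$ match every key and have $w=\mathrm{sign}(v)$. On $\mathcal B$ we have $V(u)=\max_xV(x)\ge1/2$, and in phase $j$

$$f_t(x)-f_t(u)\ge\tfrac18\mathbf 1\{a_j(x)\le\tfrac12\}+\epsilon\big(V(u)-V(x)\big)-\frac\epsilon{50}. \tag{14}$$

**The auxiliary game.** Call a round of phase $j$ *paid* if $a_j(y_t)\le1/2$. Let $w_t$ be the last block of $y_t$. The auxiliary game uses the same random variables, whether or not $\mathcal B$ holds. Its feedback is

$$\xi_t-\tfrac14a_j(y_t)-\frac\epsilon{d'}\begin{cases}v^\top w_t&\text{in a paid round,}\\ c_t^\top w_t&\text{otherwise.}\end{cases}$$

Only paid rounds carry information about $v$. Given the keys, the learner's random seed and the feedback before round $t$, the law of $v$ is $N(\bar v_t,P_t)$, where

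$$P_t^{-1}=I+\frac{\epsilon^2}{d'^2\varsigma^2}\sum_{\tau<t\text{ paid}}w_\tau w_\tau^\top .$$

The mean $\bar v_t$ is the ridge regression estimate from the paid rounds. It is a function of past actions, past feedback and the keys $s_1,\dots,s_j$. In (c), the real adversary evaluates this same function on the real history. Lemma 11 applies to the auxiliary game.

Since $P_t\preceq I$ and $\|w_t\|^2\le d'$, with probability at least $1-2T^{-2}$,

$$|(v-\bar v_t)^\top w_t|/d'\le\beta_0\quad\text{for all }t\le T'. \tag{15}$$

Let $t^*$ be the round after the $N$th paid round, or $T'+1$ if there are fewer than $N$ paid rounds. It is a bounded stopping time for the martingale $(\bar v_t)$, and

$$\mathbb E\|\bar v_{t^*}\|^2=\mathbb E\,\mathrm{tr}(I-P_{t^*})\le\mathbb E\,\mathrm{tr}(P_{t^*}^{-1}-I)\le\frac{N\epsilon^2}{d'\varsigma^2}\le\frac{\beta^2d'}4 .$$

By Doob's inequality, with probability at least $3/4$,

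$$\|\bar v_t\|\le\beta\sqrt{d'}\quad\text{for all }t\le t^*. \tag{16}$$

**The regret.** Let $\mathcal G$ be the intersection of $\mathcal B$, (15), (16) and the event of Lemma 11. Then $\Pr(\mathcal G)\ge1/2$. On $\mathcal G$, every round $t<t^*$ satisfies

$$|V(y_t)|\le\beta+\beta_0\le\tfrac1{50},\qquad|(v-c_t)^\top w_t|/d'\le2\beta_0$$

in both (b) and (c). So in each unpaid round before $t^*$, the action lies in $\mathcal D_j$ and the clipping is inactive. By induction, the real and auxiliary games coincide before round $t^*$.

On $\mathcal G$ there are two cases. If $N$ rounds are paid, the first terms on the right of (14) add up to at least $N/8\ge\epsilon T'/2$. Otherwise $t^*=T'+1$, and the second terms add up to at least $0.48\,\epsilon T'$. Both kinds of terms are always nonnegative, and the regret is zero off $\mathcal B$. Hence

$$\mathbb E\,\mathrm{Reg}\ge(0.24-0.02)\,\epsilon T'\ge\frac1{10}\min\Big\{\epsilon_0T,\frac{nC}{2\beta_0}\Big\}.$$

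We have $n/\beta_0=\Omega((d/\ln T)^{3/2})$. Also $\epsilon_0T$ has order $(dT^2)^{1/3}$ in (b) and $(d^2T^2/\ln T)^{1/3}$ in (c).

**Part (d).** Use $f_t=\xi_t-\epsilon V$ in all $T$ rounds on $\mathcal B$, and zero losses otherwise. Treat every round as paid, and take $N=T$, $\beta=1/100$ and $\epsilon=d'\varsigma\beta/(2\sqrt T)$. Then (15) and (16) hold with the same probabilities. The regret is always nonnegative, and it is at least $0.48\,\epsilon T$ with probability at least $1/2$. ∎

*Proof of Corollary 3.* The upper bound follows from Theorems 1 and 2 with $\gamma=1/T$. For the lower bound there are three cases.

Suppose $10^6\ln T\le d\le\sqrt T$. If $d^{3/2}C\le(dT)^{2/3}$, use parts (c) and (d) of Theorem 12. Otherwise use parts (a) and (c).

Suppose $d<10^6\ln T$. It suffices to force regret $\Omega(\sqrt T)$ and $\Omega(\min\{C,T\})$. Independent random signs on one coordinate give the first. The example of Cheng et al. (2026a) gives the second: the loss is $\min\{1,C/T\}$ everywhere except at one uniformly random point, where its sign is reversed.

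Suppose $d>\sqrt T$. Apply the previous cases to the first $\lfloor\sqrt T\rfloor$ coordinates, for which the rate already has order $T$. ∎

**Oblivious adversaries.** Parts (a), (b) and (d) give the full rate unless $d^{-7/6}T^{2/3}<C<d^{-1/3}T^{2/3}$. In that range they fall short of the upper bound by a factor of at most $\widetilde O(d^{1/3})$.

**Losses without an intercept.** In (13), replace $\xi_t$ by $\xi_t^\top w/d'$ with $\xi_t\sim N(0,I_{d'}/16)$. In $\mathcal B$, require $\|\xi_t\|_1/d'\le1/4$, which fails with probability at most $e^{-d'/50}$ per round. A paid round now adds at most $16\epsilon^2$ to $\mathrm{tr}\,P_t^{-1}$, so the proof holds with $\varsigma^2$ replaced by $1/(16d')$. Part (b) becomes $\Omega(\min\{(d/\ln T)^{3/2}C,\ T^{2/3}\})$. The exponent $3/2$ is therefore necessary for homogeneous linear parts as well.

We close by justifying two features of the model.

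**Proposition 13.**

(a) Let $T$ be even and $d\ge m$. If (3) is required only at $t=T$, then expected regret $\Omega(T)$ can be forced with $C=0$.

(b) Let $d=1$ and let $C\le T$ be a positive integer. Under (3), the expectation of $\sum_t\ell_t(y_t)-\min_x\sum_t\ell_t(x)$ can be forced to be $\Omega(\sqrt{CT})$.

*Proof.* (a) Use the loss $-(a_1-\frac12)_+$ for $T/2$ rounds, and then $-\min\{a_1,\frac12\}$. The total is the linear function $-\frac T2a_1$, and an action matching the key is optimal in every round. Comparing with a game whose feedback is always zero, the learner opens lock 1 in the first half with probability at most $T^{-3}$. If it does not, its loss is at least $-T/4$, while the optimum is $-T/2$.

(b) Let $\theta_t$ be constant on blocks of $C$ rounds, with independent uniform signs, and let $\theta_t=0$ for $t\le0$. Put $\ell_t(x)=\theta_tx$ and $f_t(x)=\theta_{t-C}\,x$. Then $\sum_{\tau\le t}\sigma_\tau(x)=-x\sum_{t-C<\tau\le t}\theta_\tau$, so (3) holds. The action $y_t$ is independent of $\theta_t$. The expectation in question is therefore $\mathbb E|\sum_t\theta_t|=\Omega(\sqrt{CT})$, by Khintchine's inequality. ∎

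## 7 Conclusion

Regret that is additive in the perturbation budget does not require the losses to be nearly linear along every sequence of actions. It is enough that the cumulative loss stays uniformly close to an affine function. A unit of budget then costs $d^{3/2}$ for moderate budgets and $d$ for large ones, and cancellation over time does not change the rate.

Three questions remain open. Our algorithm needs to know $C$, and we do not know what is achievable without it. The algorithm takes time exponential in $d$, and we do not know whether the same rates can be reached efficiently. Finally, we have not determined the rate against fully oblivious adversaries when $d^{-7/6}T^{2/3}<C<d^{-1/3}T^{2/3}$.
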